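# Blockwise convergence rates of ADMM for nonconvex separable optimization models with generic right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** The rate of the alternating direction method of multipliers (ADMM) on a nonconvex separable model is usually expressed through the Kurdyka-Łojasiewicz (KL) exponent of the augmented Lagrangian function. We ask whether this exponent can be computed from the individual blocks. Let the component functions be proper, lower semicontinuous and definable in one o-minimal structure, and fix arbitrary coefficient matrices. We prove that, for almost every right-hand side and at every critical point, the exponent is the largest of the exponents of the blocks, each tilted by the multiplier. Here exponents below 1/2 are counted as 1/2. The key is a Lipschitz error bound for the multiplier, valid however degenerate the primal solution is. Under standard conditions for multi-block ADMM, and for almost every right-hand side, the multiplier errors of a bounded run are therefore summable and of order $o(k^{-1/2})$. The whole run converges linearly if the blocks are built from common sparsity and rank penalties. Examples show that the exceptional right-hand sides cannot be admitted.

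**Keywords** Nonconvex optimization, separable structure, alternating direction method of multipliers (ADMM), Kurdyka-Łojasiewicz exponent, error bound, o-minimal structure

**MSC** 90C26, 65K10, 49J52, 14P10

## 1 Introduction

We study the separable model

$$
\min\ \sum_{i=1}^m f_i(x_i)\qquad \text{s.t.}\quad A_1x_1+\cdots+A_{m-1}x_{m-1}+x_m=b, \tag{1}
$$

where each $f_i\colon\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $A_i\in\mathbb R^{s\times n_i}$, $n_m=s$, and $b\in\mathbb R^s$. Put $A_m:=I$, $A:=[A_1,\dots,A_m]$, $x:=(x_1,\dots,x_m)$, $f(x):=\sum_if_i(x_i)$ and $w:=(x,\lambda)$. The augmented Lagrangian function is

$$
\mathscr L_\beta(w):=f(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2,
$$

and the direct extension of ADMM is

$$
\begin{cases}
x_i^{k+1}\in\arg\min\limits_{x_i}\mathscr L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\quad i=1,\dots,m,\\
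\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b).
\end{cases}\tag{2}
$$

Guo, Han, Wang and Wu [8] analyzed (2) when $f_m$ is smooth, the middle blocks are smooth or convex, and $\beta$ is large. If a run converges to $w^*$ and $\mathscr L_\beta$ has KL exponent $\theta$ there, they obtain a linear rate for $\theta\le1/2$ and the rate $O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta>1/2$. Later work covers more general models and schemes [15,16], again under a KL hypothesis on a function of all the variables.

The model and the method are both given block by block, whereas $\theta$ is not. This suggests a question: *is the rate determined by the blocks?* For a given $b$ it need not be. A strongly convex block coupled with a quadratic one can produce an exponent arbitrarily close to 1 (Example 2). Two lines of earlier work bear on the question.

(i) Calculus of KL exponents. Li and Pong [11] showed that the maximum of the exponents is an exponent of a separable sum without coupling, and obtained exponent 1/2 for many polyhedral and piecewise quadratic models. For nonpolyhedral convex models, exponent 1/2 or an error bound is known under conditions such as strict complementarity [17,18]. For least squares with a rank constraint, Yu, Li and Pong [17] gave an exponent that is valid for all data but tends to 1 as the dimensions grow. Josz and Ouyang [9] developed composition and symmetry rules, and treated matrix sensing under a restricted isometry property.

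(ii) Generic problems. Drusvyatskiy, Ioffe and Lewis [7] showed that a semi-algebraic problem has finitely many critical points, all nondegenerate, once its constraints are shifted and a generic linear term in all the variables is added to its objective. Perturbing the constraints alone yields a constraint qualification [3]. In estimation problems, however, the noise enters only through the observation $b$, and an added linear term changes the model. Perturbing $b$ does not remove degeneracy: the problem in Example 1 is degenerate for every $b$.

We show that for generic $b$ the coupling neither creates nor removes degeneracy. At a critical point $w^*=(x^*,\lambda^*)$, define the *tilted blocks*

$$
\phi_i(x_i):=f_i(x_i)-\langle A_i^{\mathrm T}\lambda^*,x_i\rangle,\qquad i=1,\dots,m. \tag{3}
$$

Let $\operatorname{kl}$ denote the infimum of the KL exponents in $[1/2,1)$. If the $f_i$ are definable in one o-minimal structure, then for almost every $b$ and at every critical point we prove

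$$
\|\lambda-\lambda^*\|\le C\,d(0,\partial\mathscr L_\beta(w)),\qquad
\operatorname{kl}(\mathscr L_\beta,w^*)=\max_{1\le i\le m}\operatorname{kl}(\phi_i,x_i^*),
$$

the inequality holding when $(w,f(x))$ is near $(w^*,f(x^*))$. No convexity, smoothness, isolatedness or condition on the matrices is assumed. In the setting of [8], the formula gives rates that can be read from the blocks, and the inequality shows that the multipliers obey better estimates than the full iterates. The formula also gives exponent 1/2 for rank-constrained least squares, for every measurement operator and almost every observation.

The inequality is a real, nonsmooth counterpart of Teissier's idealistic Bertini theorem [14]. That theorem bounds the derivative of a holomorphic family with respect to a generic parameter by its derivatives in the remaining variables. We prove the inequality by differentiating a family of curves, a technique from stratification theory (see Loi [12]).

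Section 2 collects the tools. Section 3 proves the error bound and the formula. Section 4 derives the rates and gives the examples, and Section 5 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and $d(\cdot,S)$ for the distance to a set $S$. Adding a $C^1$ function shifts $\partial$ by its gradient, and $\partial f(x)=\prod_i\partial f_i(x_i)$ [13, Exercise 8.8, Proposition 10.5]. A *null* set has Lebesgue measure zero. The letter $C$ denotes a positive constant that may change from line to line.

**Definition 1** Let $h$ be proper and lower semicontinuous, and let $0\in\partial h(\bar y)$. Then $h$ has the *KL property* at $\bar y$ if there are $\varepsilon>0$ and a continuous concave function $\varphi$ on $[0,\varepsilon)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\varepsilon)$, such that

$$
\varphi'(h(y)-h(\bar y))\,d(0,\partial h(y))\ge1
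$$

whenever $\|y-\bar y\|<\varepsilon$ and $0<h(y)-h(\bar y)<\varepsilon$. If one can take $\varphi(\tau)=c\tau^{1-\theta}$, then $h$ has *exponent* $\theta$ at $\bar y$. We denote by $\operatorname{kl}(h,\bar y)$ the infimum of the exponents in $[1/2,1)$, and set it equal to 1 if there is none.

**Remark 1** For $\theta\in(0,1)$, the function $h$ has exponent $\theta$ at $\bar y$ if and only if, for some $C$,

$$
h(y)-h(\bar y)\le C\|\eta\|^{1/\theta}
$$

whenever $\eta\in\partial h(y)$ and $(y,\eta,h(y))$ is near $(\bar y,0,h(\bar y))$. In that case every larger number below 1 is also an exponent.

We fix an o-minimal structure on the real field, and *definable* refers to it. Semi-algebraic sets are always definable, and there are structures containing the exponential function. We use the following facts [6].

(O1) Sets described by first-order formulas in definable data are definable. In particular, so is the graph of the subdifferential of a definable function.

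(O2) A definable set either is null or contains a ball, and its boundary is null. A null definable subset of $\mathbb R$ is finite.

(O3) A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ outside a closed definable null set.

(O4) A definable real function on $(0,1)$ is $C^1$, and either constant or strictly monotone, on some interval $(0,\varepsilon)$.

Proper lower semicontinuous definable functions have the KL property [2]. They also satisfy a chain rule.

**Lemma 1** *Let $f$ be proper, lower semicontinuous and definable. Let $y\mapsto(x(y),\eta(y),t(y))$ be a definable $C^1$ map on an open set, with $t=f(x)$ and $\eta\in\partial f(x)$. Then $\nabla t=(Dx)^{\mathrm T}\eta$.*

*Proof* By the projection formula [2, Corollary 9], $\operatorname{dom}f$ is a finite union of definable $C^1$ manifolds on each of which $f$ is $C^1$. Moreover, the tangential component of every subgradient is the gradient of $f$ along the manifold. A coordinate segment in the $y$-space splits into finitely many points and intervals, each interval being mapped by $x$ into one manifold. The identity for the corresponding partial derivative holds on these intervals, and extends to the remaining points by continuity. □

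The next two lemmas are standard generic properties of definable families (compare [12]). We prove them in the form needed here.

**Lemma 2** *Let $X\subset\mathbb R^d$ and $g,h\colon X\to\mathbb R$ be definable, with $h\ge0$, and let $\pi\colon\mathbb R^d\to\mathbb R^s$ be linear. For almost every $b$, the following holds at every $\bar z\in\pi^{-1}(b)$. If $g\le Ch$ on $X\cap\pi^{-1}(b)$ near $\bar z$ for some $C$, then $g\le C'h$ on $X$ near $\bar z$ for some $C'$.*

*Proof* For a positive integer $j$ and an open ball $Q$ with rational center and radius, put

$$
P_{j,Q}:=\pi(\{z\in X\cap Q: g(z)>jh(z)\}).
$$

By (O2), almost every $b$ avoids the boundaries of all these sets. For such a $b$, the hypothesis gives $j$ and $Q\ni\bar z$ with $b\notin P_{j,Q}$. Then a neighborhood of $b$ misses $P_{j,Q}$, so $g\le jh$ on $X$ near $\bar z$. □

**Lemma 3** *Let $U\subset\mathbb R^s$ be open, and let $h\colon U\times(0,\tau_1)\to\mathbb R$ be definable, with $h(b,\tau)\to0$ as $\tau\downarrow0$ for each $b$. Then, for almost every $b\in U$, the function $h$ is $C^1$ near $(b,\tau)$ for all small $\tau$, and $\nabla_bh(b,\tau)\to0$ as $\tau\downarrow0$.*

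*Proof* By (O3), $h$ is $C^1$ outside a closed definable null set $Z$. By Fubini's theorem and (O2), the set $\{\tau:(b,\tau)\in Z\}$ is finite for almost every $b$. For these $b$, each $\partial_{b_i}h(b,\tau)$ has a limit in $[-\infty,+\infty]$ by (O4).

Suppose that one of these limits is nonzero on a set that is not null. Then, for some index $i$, sign $\sigma$ and integer $j$, the definable set

$$
\{b:\ (b,\tau)\notin Z\ \text{ and }\ \sigma\,\partial_{b_i}h(b,\tau)>1/j\ \text{ for all }\tau\in(0,1/j)\}
$$

is not null. It therefore contains a segment $[b,b+ae_i]$ with $a>0$. The mean value theorem gives $|h(b+ae_i,\tau)-h(b,\tau)|\ge a/j$ for all small $\tau$, a contradiction. □

## 3 KL exponent of the augmented Lagrangian function

In this section $\beta\ge0$ is arbitrary. Apart from Corollary 1, the results use only the following assumption, and they remain true for an arbitrary matrix $A_m$.

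**Assumption 1** The functions $f_1,\dots,f_m$ are proper, lower semicontinuous, and definable in the same o-minimal structure.

Consider the definable set

$$
\Gamma:=\{z=(x,\lambda,\xi,t):\ t=f(x),\ \ \xi+A^{\mathrm T}\lambda\in\partial f(x)\},
$$

which depends on neither $b$ nor $\beta$. With $r:=Ax-b$, we have

$$
\partial\mathscr L_\beta(x,\lambda)=\{(\xi+\beta A^{\mathrm T}r,\,-r):\ (x,\lambda,\xi,f(x))\in\Gamma\}. \tag{4}
$$

The norm of the vector in (4) is bounded above and below by constant multiples of

$$
e(z):=\|\xi\|+\|Ax-b\|.
$$

Thus $w^*=(x^*,\lambda^*)$ is a critical point of $\mathscr L_\beta$ exactly when $Ax^*=b$ and $z^*:=(x^*,\lambda^*,0,f(x^*))\in\Gamma$.

**Definition 2** A *critical branch* is a definable $C^1$ map

$$
\bar z(b)=(\bar x(b),\bar\lambda(b),0,V(b))\in\Gamma
$$

on an open ball $U\subset\mathbb R^s$ such that $A\bar x(b)=b$.

Since $A\,D\bar x=I$, Lemma 1 shows that a critical branch satisfies

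$$
\nabla V=(D\bar x)^{\mathrm T}A^{\mathrm T}\bar\lambda=\bar\lambda. \tag{5}
$$

The main step is the following estimate.

**Lemma 4** *Let Assumption 1 hold, and let $\bar z$ be a critical branch on $U$. For almost every $b\in U$ there is $C$ such that*

$$
\|\lambda-\bar\lambda(Ax)\|\le C\|\xi\|\qquad\text{for all }z\in\Gamma\text{ near }\bar z(b). \tag{6}
$$

*Proof* By Lemma 2 with $\pi(z)=Ax$, it suffices to prove (6) for the points with $Ax=b$. The set of $b$ for which this restricted statement fails is definable. Suppose that it is not null. By (O2), we may shrink $U$ so that the statement fails for every $b\in U$.

We first construct a family of curves. By (O3), there is a definable map $z(b,\varepsilon)\in\Gamma$ on $U\times(0,1)$ such that

$$
Ax(b,\varepsilon)=b,\qquad\|z(b,\varepsilon)-\bar z(b)\|<\varepsilon,\qquad\|\xi(b,\varepsilon)\|<\varepsilon\|\lambda(b,\varepsilon)-\bar\lambda(b)\|.
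$$

For fixed $b$, the quantity $\tau=\|\lambda(b,\varepsilon)-\bar\lambda(b)\|$ is positive and tends to 0 with $\varepsilon$. By (O4), it is continuous and strictly increasing on a maximal interval $(0,\varepsilon_0(b))$, which it maps onto an interval $(0,\tau_0(b))$. The function $\tau_0$ is definable and positive, so one of the sets $\{b:\tau_0(b)>1/j\}$ contains a ball. We shrink $U$ to this ball and use $\tau$ as the parameter.

This gives a definable map $z(b,\tau)\in\Gamma$ on $U\times(0,1/j)$ such that

$$
Ax(b,\tau)=b,\qquad\|\lambda(b,\tau)-\bar\lambda(b)\|=\tau, \tag{7}
$$

and, for each $b$, as $\tau\downarrow0$,

$$
z(b,\tau)\to\bar z(b),\qquad\xi(b,\tau)=o(\tau). \tag{8}
$$

Next we differentiate in $\tau$. Fix $b$. For small $\tau$, the coordinates of $z(b,\cdot)$ are $C^1$ and monotone. Since $A\,\partial_\tau x=0$, Lemma 1 gives $\partial_\tau t=\langle\xi,\partial_\tau x\rangle$. Integrating and using (8), we obtain

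$$
|t(b,\tau)-V(b)|\le\|x(b,\tau)-\bar x(b)\|_1\sup_{0<\tau'\le\tau}\|\xi(b,\tau')\|=o(\tau).
$$

Finally we differentiate in $b$. Lemma 3 applies to $(t-V)/\tau$ and to each coordinate of $z-\bar z$. Hence there is $b\in U$ such that $z$ is $C^1$ near $(b,\tau)$ for all small $\tau$, and

$$
\nabla_bt(b,\tau)-\nabla V(b)=o(\tau),\qquad D_bx(b,\tau)\to D\bar x(b).
$$

Since $A\,D_bx=I$, Lemma 1 gives $\nabla_bt=(D_bx)^{\mathrm T}\xi+\lambda$. Together with (5) and (8), this yields

$$
\lambda(b,\tau)-\bar\lambda(b)=\big(\nabla_bt-\nabla V\big)-(D_bx)^{\mathrm T}\xi=o(\tau),
$$

which contradicts (7). □

**Theorem 1** *Under Assumption 1, there is a closed definable null set $N\subset\mathbb R^s$, depending only on $f$ and $A$, with the following property. For every $b\notin N$, every $\beta\ge0$ and every critical point $w^*=(x^*,\lambda^*)$ of $\mathscr L_\beta$, there are $C,\varepsilon>0$ such that*

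$$
\|\lambda-\lambda^*\|\le C\,d(0,\partial\mathscr L_\beta(w)) \tag{9}
$$

*whenever $\|w-w^*\|<\varepsilon$ and $f(x)<f(x^*)+\varepsilon$.*

*Proof* Let $B$ be the set of $b$ having a critical point at which, for every $C$, the following statement fails:

$$
\|\lambda-\lambda^*\|\le C\,e(z)\qquad\text{for all }z\in\Gamma\text{ near }z^*. \tag{10}
$$

The set $B$ is definable. If it were not null, (O2) and (O3) would give a critical branch on a ball $U\subset B$ such that (10) fails at $\bar z(b)$ for every $b\in U$. But $\bar\lambda$ is locally Lipschitz, so Lemma 4 gives

$$
\|\lambda-\bar\lambda(b)\|\le\|\lambda-\bar\lambda(Ax)\|+\|\bar\lambda(Ax)-\bar\lambda(b)\|\le C\,e(z)
$$

near $\bar z(b)$ for almost every $b\in U$. Hence $B$ is null, and so is its closure $N$.

Now let $b\notin N$. By lower semicontinuity, the conditions on $w$ make $f(x)$ close to $f(x^*)$ when $\varepsilon$ is small. For the subgradients in (4) with $\xi$ small, (10) gives the required bound. For the others the bound holds after increasing $C$, because $\|\lambda-\lambda^*\|<\varepsilon$. □

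For semi-algebraic data, $N$ lies in the zero set of a nonzero polynomial. We can now answer the question of the introduction.

**Theorem 2** *Let Assumption 1 hold, and let $\phi_i$ be the tilted blocks (3).*

(i) *Let $b\notin N$, $\beta\ge0$ and $\theta\in[1/2,1)$, and let $w^*$ be a critical point of $\mathscr L_\beta$. If each $\phi_i$ has exponent $\theta$ at $x_i^*$, then $\mathscr L_\beta$ has exponent $\theta$ at $w^*$.*

(ii) *For almost every $b$, every $\beta\ge0$ and every critical point $w^*$,*

$$
\operatorname{kl}(\mathscr L_\beta,w^*)=\max_{1\le i\le m}\operatorname{kl}(\phi_i,x_i^*). \tag{11}
$$

*Proof* Put $\Phi(x):=\sum_i\phi_i(x_i)=f(x)-\langle\lambda^*,Ax\rangle$. As in the rule for uncoupled sums in [11], $\Phi$ has exponent $\theta$ at $x^*$ if and only if each $\phi_i$ has exponent $\theta$ at $x_i^*$. For necessity, fix all blocks but one at $x^*$. For sufficiency, lower semicontinuity forces $\phi_i(x_i)\to\phi_i(x_i^*)$ whenever $(x,\Phi(x))\to(x^*,\Phi(x^*))$, so the inequalities of Remark 1 can be added.

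(i) Let $z\in\Gamma$ be near $z^*$. The vector $\xi+A^{\mathrm T}(\lambda-\lambda^*)$ belongs to $\partial\Phi(x)$, and by (10) its norm is at most $Ce(z)$. Using (10) once more, we get

$$
\begin{aligned}
\mathscr L_\beta(w)-\mathscr L_\beta(w^*)&=\Phi(x)-\Phi(x^*)-\langle\lambda-\lambda^*,r\rangle+\frac\beta2\|r\|^2\\
&\le Ce(z)^{1/\theta}+Ce(z)^2\le Ce(z)^{1/\theta}.
\end{aligned}
$$

The assertion follows from (4) and Remark 1.

(ii) Fix a rational $\theta\in[1/2,1)$. Let $B_\theta$ be the set of $b$ having a critical point at which $\mathscr L_\beta$ has exponent $\theta$ for some $\beta\ge0$, while $\Phi$ does not. This set is definable. We claim that it is null.

Otherwise there is a critical branch of such points on a ball $U$. By (5), $V$ is $C^2$. After shrinking $U$, we may assume that $\nabla^2V$ has constant rank.

If $z\in\Gamma$ and $Ax=b$, then $\mathscr L_\beta(w)=t$ and $(\xi,0)\in\partial\mathscr L_\beta(w)$. Thus, for each $b\in U$, we have $t-V(Ax)\le C\|\xi\|^{1/\theta}$ at the points of $\Gamma$ near $\bar z(b)$ with $Ax=b$. By Lemmas 2 and 4, we can fix $b\in U$ such that

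$$
t-V(Ax)\le C\|\xi\|^{1/\theta},\qquad\|\lambda-\nabla V(Ax)\|\le C\|\xi\| \tag{12}
$$

for all $z\in\Gamma$ near $\bar z(b)$, without the restriction $Ax=b$.

Write $x^*=\bar x(b)$, $\lambda^*=\nabla V(b)$ and $W(u):=V(u)-\langle\lambda^*,u\rangle$. Apply the constant rank theorem to the $C^1$ map $\nabla W$. Near $b$, its zero set is a connected $C^1$ manifold $M$, and $d(u,M)\le C\|\nabla W(u)\|$. The function $W$ is constant on $M$, so Taylor's formula at a nearest point of $M$ gives

$$
W(u)-W(b)\le C\|\nabla V(u)-\lambda^*\|^2\qquad\text{for }u\text{ near }b. \tag{13}
$$

Now let $\xi\in\partial\Phi(x)$, with $(x,\xi,\Phi(x))$ near $(x^*,0,\Phi(x^*))$. Then $(x,\lambda^*,\xi,f(x))$ is a point of $\Gamma$ near $\bar z(b)$. By (12) and (13),

$$
\Phi(x)-\Phi(x^*)=\big[f(x)-V(Ax)\big]+\big[W(Ax)-W(b)\big]\le C\|\xi\|^{1/\theta}+C\|\xi\|^2.
$$

So $\Phi$ has exponent $\theta$ at $x^*$. This contradiction proves the claim.

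Let $b$ lie outside the null set $N\cup\bigcup_{\theta\in\mathbb Q\cap[1/2,1)}B_\theta$. At every critical point, a rational $\theta\in[1/2,1)$ is then an exponent of $\mathscr L_\beta$ exactly when it is an exponent of all the $\phi_i$. Taking infima gives (11). □

Eliminating the last block turns Theorem 2 into a sum rule.

**Corollary 1** *Let Assumption 1 hold, and let $f_m$ be differentiable with locally Lipschitz gradient. For $y=(x_1,\dots,x_{m-1})$, put*

$$
F(y):=\sum_{i<m}f_i(x_i)+f_m\Big(b-\sum_{i<m}A_ix_i\Big).
$$

*Theorem 2 remains true with $(\mathscr L_\beta,w^*)$ replaced by $(F,y^*)$, where $y^*$ is any critical point of $F$, $x_m^*:=b-\sum_{i<m}A_ix_i^*$ and $\lambda^*:=\nabla f_m(x_m^*)$.*

*Proof* Complete $y$ to $w$ by setting $x_m=b-\sum_{i<m}A_ix_i$ and $\lambda=\nabla f_m(x_m)$. Then $\mathscr L_\beta(w)=F(y)$, and $(\eta,0,0)\in\partial\mathscr L_\beta(w)$ for each $\eta\in\partial F(y)$. Hence $w^*$ is critical, and every exponent of $\mathscr L_\beta$ is an exponent of $F$.

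Conversely, let $z\in\Gamma$ be near $z^*$. Then $\|\lambda-\nabla f_m(x_m-r)\|\le Ce(z)$. It follows that $d(0,\partial F(y))\le Ce(z)$ and

$$
|\mathscr L_\beta(w)-F(y)|=\Big|f_m(x_m)-f_m(x_m-r)-\langle\lambda,r\rangle+\frac\beta2\|r\|^2\Big|\le Ce(z)^2.
$$

So every exponent of $F$ in $[1/2,1)$ is an exponent of $\mathscr L_\beta$. □

## 4 Convergence rate

We now apply these results to (2). The next assumption contains the smooth middle blocks ($\rho=L$) and the convex middle blocks ($\rho=0$) considered in [8].

**Assumption 2** There are $L,\mu>0$ and $\rho\ge0$ such that:

(i) $f_m$ is differentiable and $\nabla f_m$ is $L$-Lipschitz;

(ii) $f_i+\frac\rho2\|\cdot\|^2$ is convex for $1<i<m$;

(iii) $A_i^{\mathrm T}A_i\succeq\mu I$ for $i<m$;

(iv) $\beta>\max\{2L,\rho/\mu\}$.

We take $x^0\in\operatorname{dom}f$ and suppose that the subproblems have solutions. Put $v^k:=(x_2^k,\dots,x_m^k)$ and $d_k:=\|v^k-v^{k-1}\|$. The following lemma is essentially the convergence theorem of [8], where the proof is written for $m=3$. We recall the argument for general $m$.

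**Lemma 5** *Let Assumptions 1 and 2 hold, and let $\{w^k\}$ be a bounded sequence generated by (2). There are $\delta,\zeta,C>0$ such that, for $k\ge3$,*

$$
\begin{gathered}
\delta d_k^2\le\mathscr L_\beta(w^{k-1})-\mathscr L_\beta(w^k),\qquad d(0,\partial\mathscr L_\beta(w^k))\le\zeta d_k,\\
\|w^k-w^{k-1}\|\le C(d_k+d_{k-1}).
\end{gathered}\tag{14}
$$

*Moreover, $\sum_kd_k<\infty$, the sequence converges to a critical point $w^*$, and $f(x^k)\to f(x^*)$.*

*Proof* The optimality conditions of (2) read

$$
A_i^{\mathrm T}\lambda^k+\beta A_i^{\mathrm T}\sum_{j>i}A_j(x_j^k-x_j^{k-1})\in\partial f_i(x_i^k),\qquad Ax^k-b=\frac{\lambda^{k-1}-\lambda^k}\beta. \tag{15}
$$

In particular, $\lambda^k=\nabla f_m(x_m^k)$, so $\|\lambda^k-\lambda^{k-1}\|\le L\|x_m^k-x_m^{k-1}\|$. The second inequality in (14) follows from (4) and (15). The third follows by subtracting two consecutive instances of the equality in (15) and using Assumption 2 (iii).

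The first subproblem does not increase $\mathscr L_\beta$. The middle subproblems are $(\beta\mu-\rho)$-strongly convex, and the last is $(\beta-L)$-strongly convex. The multiplier step increases $\mathscr L_\beta$ by $\|\lambda^k-\lambda^{k-1}\|^2/\beta$. Hence the first inequality holds with

$$
\delta=\min\Big\{\frac{\beta\mu-\rho}2,\ \frac{\beta-L}2-\frac{L^2}\beta\Big\}>0.
$$

The values $\mathscr L_\beta(w^k)$ are bounded below, so $d_k\to0$. Let $w^{k_j}\to w^*$. Comparing $x_i^{k_j}$ with $x_i^*$ in the $i$th subproblem gives $\limsup_jf_i(x_i^{k_j})\le f_i(x_i^*)$. By lower semicontinuity, $f(x^{k_j})\to f(x^*)$. Thus $w^*$ is critical and

$$
R_k:=\mathscr L_\beta(w^k)-\mathscr L_\beta(w^*)\downarrow0.
$$

If some $R_k$ vanishes, the sequence is eventually constant by (14). Otherwise, the KL inequality holds with one function $\varphi$ near the compact set of cluster points [4, Lemma 6]. By concavity and (14), for large $k$,

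$$
\delta d_{k+1}^2\le R_k-R_{k+1}\le\zeta d_k\big(\varphi(R_k)-\varphi(R_{k+1})\big).
$$

Therefore $2d_{k+1}\le d_k+\frac\zeta\delta(\varphi(R_k)-\varphi(R_{k+1}))$, and summation gives

$$
\Delta_k:=\sum_{j>k}d_j\le d_k+\frac\zeta\delta\varphi(R_k). \tag{16}
$$

The remaining assertions follow from (14) and (16). □

**Remark 2** Since $\lambda^k=\nabla f_m(x_m^k)$, we have

$$
\mathscr L_\beta(w^k)\ge F(x_1^k,\dots,x_{m-1}^k)+\frac{\beta-L}2\|Ax^k-b\|^2.
$$

The first inequality in (14) does not use boundedness, so every run is bounded if $F$ has bounded level sets.

Nothing is lost by considering only exponents $\theta\ge1/2$. Moving $x_m^*$ by a vector $h$ raises $\mathscr L_\beta$ by at least $\frac{\beta-L}2\|h\|^2$ and leaves a subgradient of norm $O(\|h\|)$. So $\mathscr L_\beta$ has no smaller exponent at a critical point.

**Theorem 3** *Let Assumptions 1 and 2 hold, let $b\notin N$, and let $\{w^k\}$ be a bounded sequence generated by (2), with limit $w^*$.*

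(i) *Without any hypothesis on exponents,*

$$
\sum_k\|\lambda^k-\lambda^*\|<\infty,\qquad\|\lambda^k-\lambda^*\|=o(k^{-1/2}).
$$

(ii) *If each $\phi_i$ has exponent $1/2$ at $x_i^*$, then $\|w^k-w^*\|\le C\kappa^k$ for some $\kappa\in(0,1)$.*

(iii) *If each $\phi_i$ has exponent $\theta\in(1/2,1)$ at $x_i^*$, then*

$$
\|w^k-w^*\|+\sum_{j>k}\|\lambda^j-\lambda^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),\qquad\|\lambda^k-\lambda^*\|=O\big(k^{-\frac1{4\theta-2}}\big).
$$

*Proof* We may assume that $R_k>0$ for all $k$. By Lemma 5, Theorem 1 applies to $w^k$ for large $k$, and (14) gives

$$
\|\lambda^k-\lambda^*\|\le Cd_k. \tag{17}
$$

(i) Summability follows from (17). Concavity gives $R_k\varphi'(R_k)\le\varphi(R_k)$, so the KL inequality yields $R_k\le\zeta\varphi(R_k)d_k$. Thus $\{R_k\}$ is summable and nonincreasing, which implies $R_k=o(1/k)$. Then $d_k\le(R_{k-1}/\delta)^{1/2}=o(k^{-1/2})$, and (17) applies.

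(ii) and (iii). By Theorem 2 (i), $\mathscr L_\beta$ has exponent $\theta$ at $w^*$, where $\theta=1/2$ in case (ii). Hence $R_k\le Cd_k^{1/\theta}$, and (16) holds with $\varphi(\tau)=c\tau^{1-\theta}$. For large $k$, it follows that

$$
\Delta_k\le C(\Delta_{k-1}-\Delta_k)^{(1-\theta)/\theta}.
$$

By [1, proof of Theorem 2], this recursion makes $\Delta_k$ decay geometrically if $\theta=1/2$, and gives $\Delta_k=O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$. In view of (14) and (17), this proves (ii) and the first estimate in (iii).

For the second estimate, the bound on $\Delta_k$ provides an index $j$ with $k/2<j<k$ and $d_j=O(k^{-\theta/(2\theta-1)})$. Consequently,

$$
\delta d_k^2\le R_{k-1}\le R_j\le Cd_j^{1/\theta}=O(k^{-1/(2\theta-1)}),
$$

and (17) completes the proof. □

**Remark 3** The analysis in [8] gives the multipliers the same rate as the other variables, which becomes arbitrarily slow as $\theta\to1$. Under Theorem 3, the average $\frac1k\sum_{j=k+1}^{2k}\lambda^j$ always has error $o(1/k)$. In case (iii) its error is $O(k^{-\theta/(2\theta-1)})$, a gain of one full power of $k$.

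If a block $f_i$ is strongly convex, then (15) and (17) give $\|x_i^k-x_i^*\|\le Cd_k$. That block therefore satisfies the same estimates as the multiplier.

To use part (ii) without knowing $\lambda^*$, let $\mathcal Q$ be the class of proper lower semicontinuous functions $g$ such that every tilt $g-\langle\ell,\cdot\rangle$ has exponent 1/2 at each of its critical points. Membership concerns a single block. The following proposition is proved in the Appendix. Its part (iv) is a nonconvex analogue of the growth results for convex spectral functions in [5].

**Proposition 1** *The class $\mathcal Q$ is closed under positive multiples and separable sums, and it contains:*

(i) *every $C^2$ function with everywhere nonsingular Hessian;*

(ii) *every minimum of finitely many functions of the form "quadratic plus indicator of a nonempty polyhedron";*

(iii) *the function $|\cdot|^q$ on $\mathbb R$, for $0<q<1$;*

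(iv) *the matrix function $g\circ\sigma$, where $\sigma$ is the vector of singular values and $g\in\mathcal Q$ is invariant under signed permutations.*

Thus $\mathcal Q$ contains the $\ell_0$, $\ell_1$ and $\ell_q^q$ penalties, sparsity constraints, the rank, rank constraints, the nuclear norm, the Schatten penalties $\sum_j\sigma_j^q$, and orthogonality constraints. All of these are semi-algebraic when $q$ is rational. Corollary 1 and Theorem 3 now give the following.

**Corollary 2** *Let Assumption 1 hold, let $f_1,\dots,f_m\in\mathcal Q$, and let $b\notin N$.*

(i) *If $f_m$ has a locally Lipschitz gradient, then $F$ has exponent $1/2$ at every critical point.*

(ii) *Under Assumption 2, every bounded sequence generated by (2) converges R-linearly.*

For instance, let $\mathcal A$ be any linear map from a space of matrices to $\mathbb R^s$. For all $b$ outside an algebraic hypersurface, the function $\frac12\|\mathcal AX-b\|^2$ plus the indicator of $\{\operatorname{rank}X\le r_0\}$ has exponent 1/2 at every critical point. No restricted isometry or incoherence condition is required.

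As a three-block instance, take $\gamma_1,\gamma_2>0$ and a rational $q\in(0,1)$, and consider

$$
\min\ \gamma_1\sum_j\sigma_j(X)^q+\gamma_2\|Y\|_1+\frac12\|Z\|^2\qquad\text{s.t.}\quad X+Y+Z=b.
$$

For all $b$ outside an algebraic hypersurface, Remark 2 and Corollary 2 show that (2) converges R-linearly from every starting point, for every $\beta>2$.

We finish with two scalar examples. In both, $A_i=1$, $\beta>2$, and $p\ge4$ is an even integer. We use the elementary fact that if $a_k\downarrow0$ and $(a_k-a_{k+1})/a_k^{p-1}$ has a positive finite limit, then $a_k\asymp k^{-1/(p-2)}$. Indeed, the increments of $a_k^{2-p}$ then have a positive finite limit.

**Example 1** (Sharpness) Let $m=3$, $f_1=0$, $f_2(x_2)=x_2^p/p$ and $f_3(x_3)=x_3^2/2$. For every $b$, the only critical point is $(b,0,0,0)$, and the largest block exponent is $\theta=1-1/p$. For $k\ge1$, (15) reduces to $x_3^k=\lambda^k$ and

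$$
x_2^{k+1}+\frac1\beta(x_2^{k+1})^{p-1}=x_2^k,\qquad(1+\beta)\lambda^{k+1}=\beta\lambda^k+(x_2^{k+1})^{p-1}.
$$

If $x_2^1>0$, then $x_2^k\asymp k^{-1/(p-2)}$ and $x_2^{k+1}/x_2^k\to1$. The second recursion then gives $\lambda^k/(x_2^k)^{p-1}\to1$. Hence

$$
\|w^k-w^*\|\asymp\sum_{j>k}|\lambda^j|\asymp k^{-\frac{1-\theta}{2\theta-1}}.
$$

So the first estimate in Theorem 3 (iii) is attained by both of its terms, for every $b$.

**Example 2** (The exceptional set is needed) Let $m=2$, $f_1(x_1)=x_1^2/2+x_1^p/p$ and $f_2(x_2)=-x_2^2/2$. Both blocks belong to $\mathcal Q$. For $b=0$, however, $F(x_1)=x_1^p/p$, whose least exponent at 0 is $1-1/p$. Thus (11) fails.

Starting from $\lambda^0=-x_2^0\in(0,1)$, scheme (2) gives $x_2^k=-\lambda^k$ and

$$
x_1^{k+1}+\frac{(x_1^{k+1})^{p-1}}{1+\beta}=\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\frac\beta{\beta^2-1}(x_1^{k+1})^{p-1}.
$$

Therefore $\lambda^k\downarrow0$, $x_1^{k+1}/\lambda^k\to1$ and $\lambda^k\asymp k^{-1/(p-2)}$. The conclusions of Theorem 3 (i) and (ii) fail at $b=0$, and so does (9).

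## 5 Conclusions

For definable blocks and almost every right-hand side, the KL exponent of the augmented Lagrangian function equals that of the worst tilted block, with exponents counted from 1/2. For such data the multiplier also satisfies a Lipschitz error bound. Under Assumption 2, a bounded ADMM run therefore has a rate that can be computed one block at a time, and its multiplier errors are summable.

The results have limitations. They give no explicit description of the exceptional set, which may contain noiseless data of special structure. The constants depend on $b$ and on the critical point. We also do not know whether the last-iterate exponent $1/(4\theta-2)$ in Theorem 3 (iii) is optimal.

## Appendix Proof of Proposition 1

Closure under positive multiples is immediate, and separable sums were treated at the start of the proof of Theorem 2.

Item (i) follows from Taylor's formula. For (ii), a quadratic plus the indicator of a polyhedron has exponent 1/2 [11, Section 5]. Finite minima of such functions retain this exponent [17, Corollary 3.2], and tilting preserves their form. For (iii), the second derivative is nonzero away from the origin. Near the origin, the derivative of any tilt tends to infinity in absolute value, so the inequality of Remark 1 holds trivially.

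For (iv), put $\Psi:=g\circ\sigma-\langle\Lambda,\cdot\rangle$, and suppose that $\Psi$ does not have exponent 1/2 at a critical point $\bar X$. Then there are $X_k\to\bar X$ and $Y_k\in\partial(g\circ\sigma)(X_k)$ such that

$$
\varepsilon_k:=\|Y_k-\Lambda\|\to0,\qquad\Psi(X_k)\to\Psi(\bar X),\qquad\Psi(X_k)-\Psi(\bar X)>k\varepsilon_k^2, \tag{A.1}
$$

where matrix norms are Frobenius norms. By the subdifferential formula of Lewis and Sendov [10, Theorem 7.1], there are orthogonal matrices $U_k,V_k$ with

$$
X_k=U_k\operatorname{Diag}(a_k)V_k^{\mathrm T},\qquad Y_k=U_k\operatorname{Diag}(y_k)V_k^{\mathrm T},\qquad a_k=\sigma(X_k),\quad y_k\in\partial g(a_k).
$$

The map $\sigma$ is 1-Lipschitz, so some signed permutation $\ell$ of $\sigma(\Lambda)$ satisfies $\|y_k-\ell\|\le\varepsilon_k$. Passing to a subsequence, we may assume that $\ell$ does not depend on $k$.

The matrix $\Lambda_k:=U_k\operatorname{Diag}(\ell)V_k^{\mathrm T}$ satisfies $\|\Lambda_k-\Lambda\|\le2\varepsilon_k$. It lies on the compact smooth manifold

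$$
O:=\{P\Lambda Q:\ P,Q\text{ orthogonal}\}.
$$

The tangent space of $O$ at $\Lambda_k$ consists of the matrices $S\Lambda_k+\Lambda_kT$ with $S,T$ skew-symmetric. Since $X_k\Lambda_k^{\mathrm T}$ and $\Lambda_k^{\mathrm T}X_k$ are symmetric, $X_k$ is orthogonal to this space. The distance from $\Lambda-\Lambda_k$ to the tangent space is $O(\varepsilon_k^2)$, so $\langle X_k,\Lambda-\Lambda_k\rangle=O(\varepsilon_k^2)$. With $\psi:=g-\langle\ell,\cdot\rangle$, we obtain

$$
\Psi(X_k)=\psi(a_k)+O(\varepsilon_k^2). \tag{A.2}
$$

Let $\bar a:=\sigma(\bar X)$. By (A.1), $g(a_k)\to g(\bar a)$. Hence $\ell\in\partial g(\bar a)$, and (A.2) gives $\psi(\bar a)=\Psi(\bar X)$. Since $g\in\mathcal Q$ and $y_k-\ell\in\partial\psi(a_k)$, we have $\psi(a_k)-\psi(\bar a)\le C\varepsilon_k^2$ for large $k$. Together with (A.2), this contradicts (A.1). □

## References

1. Attouch H, Bolte J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math Program, 2009, 116: 5–16
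2. Bolte J, Daniilidis A, Lewis A, Shiota M. Clarke subgradients of stratifiable functions. SIAM J Optim, 2007, 18: 556–572
3. Bolte J, Hochart A, Pauwels E. Qualification conditions in semialgebraic programming. SIAM J Optim, 2018, 28: 1867–1891
4. Bolte J, Sabach S, Teboulle M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math Program, 2014, 146: 459–494
5. Cui Y, Ding C, Zhao X Y. Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. SIAM J Optim, 2017, 27: 2332–2355
6. van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J, 1996, 84: 497–540
7. Drusvyatskiy D, Ioffe A D, Lewis A S. Generic minimizing behavior in semialgebraic optimization. SIAM J Optim, 2016, 26: 513–534
8. Guo K, Han D R, Wang D Z W, Wu T T. Convergence of ADMM for multi-block nonconvex separable optimization models. Front Math China, 2017, 12(5): 1139–1162
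9. Josz C, Ouyang W. Computing Kurdyka-Łojasiewicz exponents via composition and symmetry. 2026, arXiv: 2602.22553
10. Lewis A S, Sendov H S. Nonsmooth analysis of singular values. Part I: Theory. Set-Valued Anal, 2005, 13: 213–241
11. Li G, Pong T K. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found Comput Math, 2018, 18: 1199–1232
12. Loi T L. Verdier and strict Thom stratifications in o-minimal structures. Illinois J Math, 1998, 42: 347–356
13. Rockafellar R T, Wets R J B. Variational Analysis. Berlin: Springer, 1998
14. Teissier B. The hunting of invariants in the geometry of discriminants. In: Holm P, ed. Real and Complex Singularities (Oslo, 1976). Alphen aan den Rijn: Sijthoff and Noordhoff, 1977, 565–678
15. Wang Y, Yin W, Zeng J. Global convergence of ADMM in nonconvex nonsmooth optimization. J Sci Comput, 2019, 78: 29–63
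16. Yashtini M. Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka-Łojasiewicz property. J Optim Theory Appl, 2021, 190: 966–998
17. Yu P, Li G, Pong T K. Kurdyka-Łojasiewicz exponent via inf-projection. Found Comput Math, 2022, 22: 1171–1217
18. Zhou Z, So A M C. A unified approach to error bounds for structured convex optimization problems. Math Program, 2017, 165: 689–728
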